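# Exact Relaxations Despite Chaos: Poincaré Recurrence and Limit Sets in Infinite Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning in competitive networks rarely settles down, so predictions about it must take the form of sets. For replicator dynamics in finite network zero-sum games, Piliouras and Shamma enclosed the limit sets of interior orbits in a product of simplices. When a fully mixed equilibrium exists, they used Poincaré recurrence to show that this relaxation is tight for worst-case initial conditions.

We strengthen their theorem in two ways. First, we remove finiteness. Recurrence and tightness hold for countably many agents, arbitrary Polish strategy spaces and bounded measurable payoffs, with visit frequencies that do not depend on the size of the game. Second, we show that on a continuum of strategies the relaxation is typically exact. In a Baire-generic continuous game on a finite network, the limit set of a single generic orbit equals the whole relaxation, and no fully mixed equilibrium is needed. Among the games that have a given fully mixed equilibrium, a generic one has dense orbits. The proofs rest on the invariance of Dirichlet processes and on a shadowing theorem for zero-sum games.

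## 1 Introduction

Competing agents often choose prices, locations or times, and they interact over networks with no natural bound on their size. As they adapt, their time-averaged behavior may approach equilibrium while their actual behavior keeps changing. An analyst who cannot predict a single outcome may still hope to say which outcomes will keep occurring.

Piliouras and Shamma [19] gave such a prediction for replicator dynamics in finite network zero-sum games. Let $W_i$ be the support of agent $i$ in an equilibrium of maximum support. Every interior orbit approaches the convex set $\times_i\Delta(W_i)$. If the equilibrium is fully mixed, every open set is revisited infinitely often by some orbit. Maximizing a continuous feature over the convex set then gives its largest recurring value, with the supremum taken over initial conditions [19, Theorems 3.3 and 3.4, Corollary 4.1].

Their recurrence argument combines Liouville's formula with conservation of the K-L divergence from the equilibrium. Each tool brings a limitation. Liouville's formula needs finitely many dimensions. The conservation law keeps each orbit inside a thin part of the relaxation. We ask whether recurrence survives in infinite games, and whether the relaxation can ever describe an individual orbit.

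**Our results** Both answers are positive.

*Recurrence in every game.* Allow countably many agents, Polish strategy spaces and bounded measurable payoffs. For every equilibrium $q$, the flow preserves the product of the Dirichlet processes centered at the $q_i$ (Theorem 3.1). Recurrence and tightness follow (Theorems 3.2 and 4.1). We also bound how often a prescribed local pattern can occur. The bound does not depend on the payoffs or on the number of agents (Theorem 4.2).

*Exactness in generic games.* Our main result, Theorem 3.3, concerns continuous games on a finite network whose strategy spaces are compact and have no isolated points. For a generic such game and a generic initial state $x$,
$$\omega(x)=\times_i\Delta(W_i).$$
The inclusion of [19] thus becomes an equality. In the optimization statement, both the fully mixed equilibrium and the supremum over initial conditions disappear (Corollary 4.1). Genericity is meant in the sense of Baire, with the uniform topology on payoffs and the weak topology on mixed strategies.

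**A benchmark example: Rock-Paper-Scissors on a circle** Two agents choose $s,s'\in\mathbb R/\mathbb Z$, and the second pays the first $g(s-s')$. Uniform play is an equilibrium. If $g(s)=\sin 2\pi s$, cumulative payoffs stay in a finite-dimensional space and the classical argument applies. A general bounded $g$ admits no such reduction, but Theorem 3.2 still provides a dense set of recurrent states.

Now perturb the sine game slightly, keeping uniform play an equilibrium. By Theorem 3.3, for a generic perturbation a generic orbit comes arbitrarily close to every pair of mixed strategies, infinitely often. The reason is that an initial state can give tiny probabilities to many near-copies of each strategy. These copies take over one after another, and each takeover nudges the aggregate behavior. We show that the nudges can be programmed in advance over an arbitrarily long horizon.

**Related Work** The conservation law and the invariant volume go back to Akin and Losert [1] and Hofbauer [10]. The recurrence theorem of [19] has been extended to follow-the-regularized-leader dynamics [16], to periodically varying games [8] and to harmonic games [15]. Biggar and Shames [2] identified the global attractor of two-agent zero-sum games. These works concern finite games. Replicator dynamics on general strategy spaces were developed by Oechssler and Riedel [17], among others. Closest to our setting, Lechon-Alonso et al. [14] reduce symmetric zero-sum games on continuous spaces to recurrent Hamiltonian systems. Their reduction is exact and finite-dimensional when the payoff has finite rank. We assume no rank condition.

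Several of our ingredients have precedents. Weighting an invariant volume by a conserved quantity is Kerner's construction for Volterra systems [13]. Invariant Dirichlet densities for finite stochastic replicator dynamics appear in Hofbauer and Imhof [11]. Carrying invariant measures from finite truncations to a limit is standard for Hamiltonian PDEs [4]. Deducing generic transitivity from a perturbation lemma follows Oxtoby and Ulam [18] and Bonatti and Crovisier [3]. Those authors may perturb the dynamics freely, whereas we may change only the payoffs and must keep them zero-sum. Theorem 3.4 overcomes this restriction. It uses a logistic traveling wave of the kind found in Iwai's model of imitation [12].

## 2 Preliminaries

### 2.1 Network zero-sum games

The agents are the vertices of a finite or countable graph without loops. Each agent $i$ has a finite nonempty set of neighbors $k\sim i$ and a Polish strategy space $S_i$. A *game* is a family of Borel functions $A^{i,k}:S_i\times S_k\to\mathbb R$ with
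$$A^{k,i}(s',s)=-A^{i,k}(s,s'),\qquad \|A\|:=\sup_i\sum_{k\sim i}\sup|A^{i,k}|<\infty .$$
It is *finite* if the graph and all the $S_i$ are finite. Up to additive constants, every separable zero-sum game of [19] has this form [5].

The state space $\mathcal S=\times_i\Delta(S_i)$ carries the product of the weak topologies. A state $x$ is *fully mixed* if every $x_i$ has full support. Put
$$(Ax)_i(s)=\sum_{k\sim i}\int A^{i,k}(s,s')\,x_k(ds'),\qquad u_i(x)=\int (Ax)_i\,dx_i .$$
A state $q$ is an *equilibrium* if $(Aq)_i\le u_i(q)$ everywhere, for all $i$. Equality then holds $q_i$-almost everywhere. The *relaxation* associated with $q$ is
$$\mathcal R(q)=\times_i\Delta(W_i),\qquad W_i=\operatorname{supp}q_i .$$
On a finite graph we write $\langle b,x\rangle=\sum_i\int b_i\,dx_i$. For all states $x,y$ and every equilibrium $q$,
$$\langle Ax,y\rangle=-\langle Ay,x\rangle,\qquad \langle Aq,x\rangle\le \langle Aq,q\rangle=0. \tag{2.1}$$

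The *centering* $A^\circ$ of $A$ at $q$ has edge payoffs
$$A^{i,k}(s,s')-A^{i,k}(s,q_k)-A^{i,k}(q_i,s')+A^{i,k}(q_i,q_k),$$
where a measure as an argument denotes integration. It is a game, and $A^\circ q=0$.

### 2.2 Replicator Dynamics

The replicator equation is $\dot x_i=\big((Ax)_i-u_i(x)\big)x_i$. Equivalently,
$$x_i(t)\ \propto\ \exp\Big(\int_0^t(Ax(\tau))_i\,d\tau\Big)\,x_i(0). \tag{2.2}$$
The vector field is a bounded polynomial for the norm $\sup_i\|x_i\|$, where $\|\cdot\|$ is total variation. Picard iteration and (2.2) give a unique global Borel flow $\Phi^t$ on $\mathcal S$. It preserves supports.

**Lemma 2.1.** *(a) Let $x(t)$ and $y(t)$ be orbits of games $A$ and $B$ with the same initial state, and let $d_i=\|x_i-y_i\|$. For $t\ge0$,*
$$d_i(t)\le\int_0^t\Big[3\|B\|d_i+2\sum_{k\sim i}\sup|B^{i,k}|\,d_k+2\sum_{k\sim i}\iint|A^{i,k}-B^{i,k}|\,dx_i\,dx_k\Big]d\tau .$$
*(b) For continuous payoffs on compact spaces and a finite graph, $\Phi^t(x)$ is jointly continuous in $(A,x,t)$.*

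*Proof.* (a) Replacing $A$ by $B$ at the state $x$ changes the $i$-th component of the vector field by at most the last term. Now let $e=\sum_k\sup|B^{i,k}|d_k$, so that $|(Bx)_i-(By)_i|\le e$. Replacing $x$ by $y$ changes $(Bx)_ix_i$ by at most $e+\|B\|d_i$. It changes the mean-payoff term by at most $e+2\|B\|d_i$.

(b) Along a convergent sequence of games and initial states, the exponents in (2.2) are bounded and equicontinuous on $[-T,T]\times S_i$. Each uniform limit point yields a solution of (2.2) for the limiting data, and that solution is unique. □

### 2.3 Topology of dynamical systems

We write $\omega(x)$ for the set of limit points of $\Phi^t(x)$ as $t\to\infty$. The state $x$ is *recurrent* if $x\in\omega(x)$. A statement holds for a *generic* point of a complete metric space if it holds on a countable intersection of open dense sets.

We use two classical facts about a Borel flow that preserves a probability measure $\mu$ on a Polish space. By Poincaré's theorem, almost every point is recurrent. By Birkhoff's theorem, the asymptotic fraction of time spent in a Borel set $U$ exists almost everywhere, and its integral over any invariant set $I$ is $\mu(U\cap I)$.

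### 2.4 Features and Persistence

We follow [19]. A real *feature* is a function $\mathcal F:\mathcal S\to\mathbb R$. An open set $\Gamma\subset\mathcal S$ is *persistent* if $\liminf_{t\to\infty}\operatorname{dist}(\Phi^t(x),\mathcal S\setminus\Gamma)>0$ for every fully mixed $x$. It is *uniformly persistent* if one positive lower bound serves all such $x$.

### 2.5 Information Theory and Dirichlet processes

In a finite game let $D_{\rm KL}(q\|p)=\sum_{i,a}q_{ia}\ln(q_{ia}/p_{ia})$, where $q$ is an equilibrium. Suppose that this is finite and that $p(t)$ follows the replicator equation with payoffs $Ap+v(t)$. By (2.1),
$$\frac{d}{dt}D_{\rm KL}(q\|p)=\langle Ap+v,p-q\rangle=\langle Aq,p\rangle+\langle v,p-q\rangle. \tag{2.3}$$
The term $\langle Aq,p\rangle$ is nonpositive, and it vanishes on $\mathcal R(q)$.

For $\beta>0$, the *Dirichlet process* with parameter $\beta q_i$ is the random measure $x_i\in\Delta(S_i)$ whose masses on any finite Borel partition $(C_a)$ have the Dirichlet distribution with parameters $\beta q_i(C_a)$. Cells with parameter zero get mass zero. Its mean is $q_i$, its support is almost surely $W_i$, and its law has support $\Delta(W_i)$ ([6] and [9, Chapter 4]). Let $\mu_\beta$ be the product of these laws over all agents. The support of $\mu_\beta$ is $\mathcal R(q)$.

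## 3 Topology of Limit Sets

An infinite game has no natural volume, and its K-L divergences are typically infinite. The two can nevertheless be combined into an object that survives the limit.

**Theorem 3.1.** *For every game, every equilibrium $q$ and every $\beta>0$, the replicator flow preserves $\mu_\beta$.*

*Proof.* First let the game be finite, and discard the strategies outside the supports of $q$. As in [19], use the coordinates $z_{ia}=\ln(x_{ia}/x_{i0})$. The vector field is divergence free, because $\dot z_i$ does not depend on $z_i$. By (2.3), $D_{\rm KL}(q\|x)$ is conserved. Hence the flow preserves
$$e^{-\beta D_{\rm KL}(q\|x)}\,dz\ \propto\ \prod_{i,a}x_{ia}^{\beta q_{ia}-1}\,dx,$$
which is $\mu_\beta$ up to normalization.

Now take a general game. Centering changes $(Ax)_i$ by $-(Aq)_i$ plus a constant. The function $(Aq)_i$ is constant outside a $q_i$-null set, and that set is $x_i$-null for $\mu_\beta$-almost every $x$. So $A$ and $A^\circ$ have the same flow almost everywhere, and we may assume $A=A^\circ$.

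Choose increasing finite sets $V_n$ that exhaust the agents. Choose increasing finite partitions $\mathcal P_i^n$ that generate the Borel sets of $S_i$. For $i,k\in V_n$, define $A_n^{i,k}$ on each product of cells as the $q_i\otimes q_k$-average of $A^{i,k}$ there, and as zero on null products. Set $A_n^{i,k}=0$ on all other edges. Then $A_n$ is a game and $A_nq=0$. By martingale convergence, $A_n^{i,k}\to A^{i,k}$ in $L^1(q_i\otimes q_k)$.

Let $\Phi_n$ be the flow of $A_n$. Take any finite set of agents containing $V_n$, with any finite partitions refining the $\mathcal P_i^n$. Under $\Phi_n$, the cell masses follow the replicator dynamics of a finite game in which the cell masses of $q$ form an equilibrium. Their joint law is therefore preserved. Such laws determine a measure on $\mathcal S$, so $\Phi_n$ preserves $\mu_\beta$.

Draw $x$ from $\mu_\beta$ and put $d_i^n(t)=\mathbb E\|\Phi_n^t(x)_i-\Phi^t(x)_i\|\le2$. Apply Lemma 2.1(a) to the pair $(A_n,A)$. The state $\Phi_n^\tau(x)$ has law $\mu_\beta$, under which distinct agents are independent with means $q_i$. So the last term of the integrand has expectation
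$$2\sum_{k\sim i}\|A_n^{i,k}-A^{i,k}\|_{L^1(q_i\otimes q_k)}\longrightarrow0 .$$
By Fatou's lemma, $d(t)=\sup_i\limsup_nd_i^n(t)$ satisfies $d(t)\le5\|A\|\int_0^td$. Gronwall's inequality gives $d=0$. Thus $\Phi_n^t(x)\to\Phi^t(x)$ in probability, and $\Phi^t(x)$ has law $\mu_\beta$. □

**Theorem 3.2.** *In every game with an equilibrium $q$, $\mu_\beta$-almost every state is recurrent. Let $U$ be a Borel set with $\mu_\beta(U)>0$, for example any open set that meets $\mathcal R(q)$. Then $U$ contains a recurrent state, with the same supports as $q$, whose orbit spends at least a fraction $\mu_\beta(U)$ of its time in $U$.*

*Proof.* The first claim is Poincaré's theorem. The fraction of time spent in $U$ has mean $\mu_\beta(U)$. It is therefore at least $\mu_\beta(U)$ on an invariant set $I$ of positive measure. Then $\mu_\beta(U\cap I)\ge\mu_\beta(U)\mu_\beta(I)>0$, and almost every point of $U\cap I$ has the required properties. □

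For a finite game and a fully mixed $q$, this contains Theorem 3.3 of [19].

### 3.1 Systems with a continuum of strategies

Fix a finite graph and compact metric spaces $S_i$ without isolated points. Let $\mathcal G$ be the Banach space of games with continuous payoffs. Each has an equilibrium, by Glicksberg's theorem. Let $\mathcal G_q$ be the closed set of games in $\mathcal G$ that have $q$ as an equilibrium.

**Theorem 3.3.** *(a) A generic game in $\mathcal G$ has a unique equilibrium $q$. In such a game $\omega(x)\subset\mathcal R(q)$ for every fully mixed $x$, and*
$$\omega(x)=\mathcal R(q)\quad\text{for generic }x\in\mathcal S .$$
*(b) Let $q$ be any fully mixed state. In a generic game in $\mathcal G_q$, $\omega(x)=\mathcal R(q)=\mathcal S$ for generic $x$.*

*In both cases, for every $r$, the joint orbit of a generic $r$-tuple of initial states has limit set $\mathcal R(q)^r$.*

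The case $r=2$ is a strong form of sensitivity to initial conditions. Two generic orbits simultaneously approach any two prescribed points of the relaxation.

The hypothesis on isolated points cannot be dropped. In a finite game, (2.3) bounds $D_{\rm KL}(q\|\cdot)$ along each fully mixed orbit. Unless $q$ is pure, the limit set then misses every vertex of $\mathcal R(q)$.

We first steer a finite game by small payoff errors. We then generate those errors inside a zero-sum game, and finally plant that game in a given continuous one.

For a finite game with strategy sets $F_i$, let $m$ be the logit map, $m(z)_{ia}=e^{z_{ia}}/\sum_be^{z_{ib}}$. An *$\epsilon$-path* is a Lipschitz curve $z:\mathbb R\to\times_i\mathbb R^{F_i}$ with $|\dot z-Am(z)|_\infty\le\epsilon$ almost everywhere. Thus $p=m(z)$ follows the replicator equation with payoffs $Ap+v(t)$, for a control $v$ bounded by $\epsilon$.

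**Lemma 3.1.** *Let $q$ be an equilibrium of a finite game, let $p_0$ be fully mixed, let $N$ be an open set meeting $\mathcal R(q)$, and let $\epsilon>0$. For all large $T$ there is an $\epsilon$-path with $m(z(0))=p_0$ and $m(z(T))\in N$.*

*Proof.* Pick $p'\in N$ with the same supports as $q$. Run the dynamics backward from $p'$ with $v=\epsilon(p-q)$. By (2.3), $\int_{-\infty}^0|p-q|_2^2\,dt<\infty$. Since $p$ is Lipschitz, $p(t)\to q$ as $t\to-\infty$. So $p'$ can be reached from points $p''$ arbitrarily close to $q$ that have the same supports.

The curve $p(t)\propto q^{1-t}(p'')^t$, $0\le t\le1$, joins $q$ to $p''$. It is generated by the control that equals $\ln(p''/q)+A(q-p(t))$ on the supports and zero elsewhere. This control is bounded by $\epsilon$ when $p''$ is close to $q$. We have thus found a control of finite duration, bounded by $\epsilon$, that takes $q$ into $N$. By continuity, the same function of time takes a neighborhood $N_0$ of $q$ into $N$.

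Finally, start from $p_0$ with $v=\epsilon(q-p)$. By (2.3) again, $p(t)\to q$, so $p(t)\in N_0$ for all large $t$. Concatenate the two controls, and set $v=0$ outside $[0,T]$. □

Given a finite game $A$ and $\eta>0$, we define the *clocked game* $A_\eta$. Agent $i$ chooses $a_i\in F_i$ and a real number $\kappa_{ik}$ for each neighbor $k$. On the edge to $k$ she receives
$$A^{i,k}(a_i,a_k)+\eta\operatorname{sgn}(\kappa_{ik}-\kappa_{ki}).$$
In other words, each edge carries a small side bet on who names the larger number. The *marginal* of a state is the profile of distributions of the $a_i$.

**Theorem 3.4.** *For every finite game $A$ and $\eta>0$ there is $\epsilon_0>0$ with the following property. If $\bar z$ is an $\epsilon$-path and $0<\epsilon\le\epsilon_0$, then some replicator orbit of $A_\eta$ has marginal $m(z(t))$, where $|z(t)-\bar z(t)|_\infty\le\epsilon/\eta$ for all $t\in\mathbb R$.*

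The proof is in Appendix A. The game $A_\eta$ does not depend on the path, so the entire control is stored in the initial state.

**Lemma 3.2.** *Let $q$ be any state and $A\in\mathcal G_q$. For $j=1,\dots,r$, let $U_j$ be a nonempty open set and $U_j'$ an open set meeting $\mathcal R(q)$. For all $n,\eta>0$ there are $T>n$ and $A'\in\mathcal G_q$ such that $|A'^{\,i,k}-A^{i,k}|\le3\eta$ on every edge, and the flow of $A'$ satisfies $\Phi^T(U_j)\cap U_j'\neq\emptyset$ for all $j$.*

*Proof. A finite model.* Choose $x^j\in U_j$ and $y^j\in U_j'$ with $y_i^j\ll q_i$ for all $i$. This is possible because such states are dense in $\mathcal R(q)$. Partition each $S_i$ into finitely many nonempty Borel cells $C_{ia}$, $a\in F_i$, of diameter at most $\gamma$. Write $\bar x^j,\bar y^j,\bar q$ for the vectors of cell masses, and note that $\bar y^j\in\mathcal R(\bar q)$. Take $\gamma$ so small that:

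1. Each $A^{i,k}$ changes by at most $\eta$ when both arguments move by at most $2\gamma$.
2. If $|p-\bar x^j|_1<\gamma$, every state obtained by placing the masses $p_{ia}$ within distance $\gamma$ of the cells $C_{ia}$ lies in $U_j$. The same holds for $\bar y^j$ and $U_j'$.

The second condition can be met because such a state is within Wasserstein distance $O(\gamma)$ of $x^j$ or $y^j$, whatever the partition.

Let $\pi_{ia}=q_i(\cdot\mid C_{ia})$, or a point mass in $C_{ia}$ if the cell is null. Define $\bar A^{i,k}(a,b)=A^{i,k}(\pi_{ia},\pi_{kb})$. Then $\bar q$ is an equilibrium of the finite game $\bar A$.

*The orbits.* Apply Lemma 3.1 and Theorem 3.4 to $\bar A$, with $\epsilon$ small and with fully mixed starting points near the $\bar x^j$. We obtain one time $T>n$ and $r$ orbits of $\bar A_\eta$ whose marginals $p^j$ satisfy
$$|p^j(0)-\bar x^j|_1<\gamma,\qquad |p^j(T)-\bar y^j|_1<\gamma. \tag{3.1}$$

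In the side bets, round every number to the nearest point of $\frac1L\mathbb Z\cap[-L,L]$. As $L\to\infty$, the rounded payoffs converge boundedly and pointwise to the original ones. By Lemma 2.1(a), dominated convergence and Gronwall's inequality, (3.1) still holds in the rounded game for some large $L$. Identifying the numbers that round to the same point gives a finite game $\tilde A$, with strategies $\alpha=(a,\kappa)$, that has $r$ orbits satisfying (3.1).

*Planting.* For each strategy $\alpha=(a,\kappa)$ of agent $i$, choose a point $s_{i\alpha}$ within distance $\gamma$ of $C_{ia}$. We may take these points to be distinct and not atoms of $q_i$, since nonempty open subsets of $S_i$ are uncountable. Choose continuous bumps $\chi_{i\alpha}:S_i\to[0,1]$ with disjoint supports and $\chi_{i\alpha}(s_{i\alpha})=1$. Put
$$B^{i,k}(s,s')=\sum_{\alpha,\alpha'}\big[\tilde A^{i,k}(\alpha,\alpha')-A^{i,k}(s_{i\alpha},s_{k\alpha'})\big]\chi_{i\alpha}(s)\chi_{k\alpha'}(s').$$
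Then $B\in\mathcal G$, and $|B^{i,k}|\le2\eta$ by condition 1. On the chosen points $A+B$ equals $\tilde A$.

Let $A'=A+B^\circ$, with $B$ centered at $q$. Since $B^\circ q=0$, we have $A'\in\mathcal G_q$. As the bumps shrink, their supports have $q_i$-measure tending to zero, so $\|B^\circ-B\|\to0$. The restriction of $A'$ to the chosen points therefore tends to $\tilde A$. For narrow enough bumps the bound $3\eta$ holds, and the orbits with the same initial weights still satisfy (3.1). By condition 2 they run from $U_j$ to $U_j'$. □

The reverse inclusion uses more familiar arguments, which we give in Appendix B.

**Lemma 3.3.** *A generic game in $\mathcal G$ has a unique equilibrium $q$, and satisfies $\omega(x)\subset\mathcal R(q)$ for every fully mixed $x$.*

*Proof of Theorem 3.3.* Fix a countable base of nonempty open sets of $\mathcal S$. Given integers $r,n$ and basic sets $U_j,U_j'$ for $j\le r$, let $\mathcal T$ be the set of games for which some $T>n$ satisfies $\Phi^T(U_j)\cap U_j'\ne\emptyset$ for all $j$. There are countably many such sets, and they are open by Lemma 2.1(b).

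In case (b), Lemma 3.2 shows that each $\mathcal T\cap\mathcal G_q$ is dense in $\mathcal G_q$. A generic game lies in all of them.

In case (a), a generic game $A$ satisfies Lemma 3.3 and lies on the boundary of no $\mathcal T$, because boundaries of open sets are closed and nowhere dense. If all the $U_j'$ meet $\mathcal R(q)$, Lemma 3.2 puts $A$ in the closure of $\mathcal T$, and hence in $\mathcal T$.

In either case, fix such a game, an integer $n$ and basic sets $U_j'$ meeting $\mathcal R(q)$. The $r$-tuples whose joint orbit enters $U_1'\times\dots\times U_r'$ after time $n$ form an open set. We have just shown that this set is dense. Intersecting over all choices, the limit set of a generic tuple contains $\mathcal R(q)^r$. The reverse inclusion is trivial in case (b). In case (a) it follows from Lemma 3.3, since a generic state is fully mixed. □

**Corollary 3.1.** *In the generic games of Theorem 3.3, an open set $\Gamma$ is persistent if and only if it contains $\mathcal R(q)$. Every persistent set is uniformly persistent.*

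*Proof.* By compactness, the lower limit in the definition of persistence equals $\operatorname{dist}(\omega(x),\mathcal S\setminus\Gamma)$. Its minimum over fully mixed $x$ is attained and equals $\operatorname{dist}(\mathcal R(q),\mathcal S\setminus\Gamma)$. □

## 4 Features and Optimization

We now translate these results into statements about observed values. The first extends Corollary 4.1 of [19] to all games of Section 2.1.

**Theorem 4.1.** *If a game has a fully mixed equilibrium, then every continuous feature satisfies*
$$\sup_{x\text{ fully mixed}}\ \limsup_{t\to\infty}\mathcal F(\Phi^t(x))=\sup_{\mathcal S}\mathcal F .$$

*Proof.* For each $c<\sup\mathcal F$, apply Theorem 3.2 to the open set $\{\mathcal F>c\}$. □

Because the invariant measure is explicit, an observer who sees only part of the system obtains a quantitative guarantee.

**Theorem 4.2.** *Let $q$ be an equilibrium of any game. Select $k$ agents, and partition the strategy space of each into $d$ Borel cells of equilibrium mass at least $\alpha>0$. Prescribe a target distribution on the cells of each selected agent, and let $0<\epsilon<1$. Then some recurrent orbit with the same supports as $q$ keeps all $kd$ cell masses within $\epsilon$ of their targets for a fraction of time at least*
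$$\left(\frac{\alpha^d\,\epsilon^{d-1}}{(d-1)!}\right)^{k}.$$

*Proof.* Under $\mu_1$, the cell masses of a selected agent have density $\prod_jp_j^{a_j-1}/\Gamma(a_j)$, where $a_j\in[\alpha,1]$ are the equilibrium masses. Since $\Gamma(a)\le1/a$ on $(0,1]$, this density is at least $\alpha^d$. For a target $p^*$, the set $(1-\epsilon)p^*+\epsilon\Delta(\{1,\dots,d\})$ has volume $\epsilon^{d-1}/(d-1)!$. Its points are within $\epsilon$ of $p^*$ in every coordinate. Multiply over the $k$ independent agents and apply Theorem 3.2. □

In generic continuous games, a single orbit witnesses tightness for all features at once. The next statement is immediate from $\omega(x)=\mathcal R(q)$ and compactness.

**Corollary 4.1.** *In the generic games of Theorem 3.3, a generic initial state $x$ satisfies, for every continuous feature $\mathcal F$,*
$$\limsup_{t\to\infty}\mathcal F(\Phi^t(x))=\max_{\mathcal R(q)}\mathcal F,\qquad \liminf_{t\to\infty}\mathcal F(\Phi^t(x))=\min_{\mathcal R(q)}\mathcal F .$$

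For example, take $\mathcal F=u_i$. The survival bound of [19, Appendix A] is the least payoff of agent $i$ over the pure profiles in $\times_kW_k$. In these games it is exactly the lower limit of her payoff along a generic orbit.

## 5 Concluding Remarks

Poincaré recurrence in network zero-sum games does not depend on finiteness. The confinement of individual orbits does. On a continuum of strategies, the support of the equilibrium generically determines the limit set, and no sharper prediction is available.

Two questions remain. Our recurrent states may be singular with respect to the equilibrium, and we do not know in which games recurrence is typical among states with a bounded density. Also, the perturbations of Lemma 3.2 are small only in the uniform norm, so exactness for generic smooth payoffs is not settled here.

## A Proof of Theorem 3.4

Dividing the payoffs by $\eta$ and rescaling time, we may assume $\eta=1$. The side bet alone has a traveling wave solution, in which both agents use the density $\rho_*(\kappa-t)$, where
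$$\rho_*(\theta)=\tfrac14\operatorname{sech}^2(\theta/2)\le e^{-|\theta|},\qquad \ell_*(\theta):=(\ln\rho_*)'(\theta)=-\tanh(\theta/2).$$
The identity behind this is
$$\ell_*(\kappa-t)=2\int_\kappa^t\rho_*(\kappa-\tau)\,d\tau. \tag{A.1}$$
We will correlate the strategies $a_i$ with the numbers $\kappa$, so that the wave reads off the control as it moves. These correlations also disturb the wave, and we begin with an estimate that limits the disturbance. With $v=\tanh(|\theta|/2)$, put
$$g(\theta)=v+v^3,\qquad \varphi(\theta)=\int_0^{|\theta|}g=-2\ln(1-v^2)-v^2\le2|\theta| .$$

**Lemma A.1.** *There are absolute constants $K,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $M=K\delta$, we have $2M+\delta\le\frac14$ and there is an even function $\sigma$ with the following properties.*

*(i) If a probability density $\rho$ is proportional to $\rho_*e^\psi$, where $|\psi(\theta)|\le M\varphi(\theta)+\delta|\theta|$, then $|\rho-\rho_*|\le\sigma$.*

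*(ii) $\sigma(\theta)\le C\delta e^{-|\theta|/2}$ and $2\int_0^{|\theta|}\sigma\le Mg(\theta)$.*

*Proof.* For $\theta>0$ we have $dv=2\rho_*\,d\theta$. Hence
$$\bar\varphi:=\int_{\mathbb R}\varphi\rho_*=\int_0^1\varphi\,dv=\tfrac{11}3-4\ln2<0.9 .$$
As a function of $v$, $\varphi$ is a power series in $v^2$ with nonnegative coefficients and no constant term. So its integral over $[0,v]$ is at most $v^3\bar\varphi$, which gives
$$2\int_0^{|\theta|}(\varphi+\bar\varphi)\rho_*\le\bar\varphi\,(v^3+v)\le0.9\,g(\theta). \tag{A.2}$$

Let $M,\delta>0$ be any numbers with $2M+\delta\le\frac14$, and let $\psi$ be as in (i). Then $|\psi|\le(2M+\delta)|\theta|\le|\theta|/4$. Therefore $e^\psi=1+\psi+O\big((M+\delta)^2e^{|\theta|/2}\big)$, and $\int\rho_*e^\psi\ge\frac12$ by Jensen's inequality. After normalization,
$$\rho/\rho_*=1+\psi-\int\psi\rho_*+O\big((M+\delta)^2e^{|\theta|/2}\big),$$
with absolute implied constants. So (i) holds, for an absolute $C_1$, with
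$$\sigma=\rho_*\big[M(\varphi+\bar\varphi)+C_1(\delta+M^2)e^{|\theta|/2}\big].$$

The function $2C_1\int_0^{|\theta|}\rho_*(s)e^{s/2}ds$ is bounded and is $O(|\theta|)$. It is therefore at most $C_2\,g(\theta)$ for an absolute $C_2$. With (A.2),
$$2\int_0^{|\theta|}\sigma\le\big(0.9M+C_2\delta+C_2M^2\big)g(\theta).$$
Take $K=20C_2$, and then $\delta_0$ so small that $C_2M\le1/20$ and $2M+\delta\le\frac14$. This gives the second bound in (ii). The first follows from the formula for $\sigma$. □

**Setup.** Let $f(z)=Am(z)$, and let $\Lambda$ be a Lipschitz constant of $f$ for the maximum norm. Let $P$ be the centered Gaussian density with standard deviation $\lambda=1/(2+2\Lambda)$. The Fourier transform of $\rho_*$ is $\pi\xi/\sinh\pi\xi$. Hence the real Schwartz function $J$ with transform $e^{-\lambda^2\xi^2/2}\sinh(\pi\xi)/(\pi\xi)$ satisfies
$$\rho_**J=P .$$
Set $\delta=\|J\|_1(1+\Lambda)\epsilon$ and $M=K\delta$, with $\epsilon$ so small that $\delta\le\delta_0$. No constant below depends on $\bar z$.

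For an ordered pair of neighbors $c=(i,k)$, write $\bar c=(k,i)$. For each agent $i$, fix one pair $c(i)=(i,k)$. Let $\mathcal K$ be the set of pairs $(w,\ell)$ such that:

- $w:\mathbb R\to\times_i\mathbb R^{F_i}$ is $(1+\Lambda)\epsilon$-Lipschitz, and $w(0)=\bar z(0)$;
- $\ell=(\ell_c)$ is a family of continuous functions on $\mathbb R^2$ with $|\ell_c(t,\kappa)-\ell_*(\kappa-t)|\le Mg(\kappa-t)$.

This is a nonempty closed convex set in the Fréchet topology of locally uniform convergence.

Given $(w,\ell)\in\mathcal K$, let $h=J*w$. Its components are $\delta$-Lipschitz. Let $\nu_c(t,\cdot)$ be the probability density with logarithmic derivative $\ell_c(t,\cdot)$. Define a state $x(t)$ of the clocked game by giving $x_i(t)$ a density proportional to
$$\exp\big(\bar z_{ia}(t)-w_{ia}(t)+h_{ia}(\kappa_{c(i)})\big)\prod_{c=(i,k)}\nu_c(t,\kappa_c). \tag{A.3}$$
Its marginal is $m(z(t))$, where
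$$z=\bar z-w+\ln Z,\qquad Z_{ia}(t)=\int e^{h_{ia}(\kappa)}\nu_{c(i)}(t,\kappa)\,d\kappa .$$
Let $\rho_c(t,\cdot)$ be the density of $\kappa_c$ under $x(t)$. We seek a fixed point of the map $(w,\ell)\mapsto(w^+,\ell^+)$, where
$$w^+(t)=\bar z(t)-\int_0^tf(z(\tau))\,d\tau,\qquad \ell_c^+(t,\kappa)=2\int_\kappa^t\rho_{\bar c}(\tau,\kappa)\,d\tau .$$

**The map preserves $\mathcal K$.** For $c=(i,k)$, the density $\rho_c$ is either $\nu_c$ or a convex combination of the densities $e^{h_{ia}}\nu_c/Z_{ia}$. Integrate their logarithmic derivatives starting from $\kappa=t$. As functions of $\theta=\kappa-t$, these densities all have the form required in Lemma A.1(i). So both $\nu_c(t,\kappa)$ and $\rho_c(t,\kappa)$ lie within $\sigma(\kappa-t)$ of $\rho_*(\kappa-t)$. By (A.1) and Lemma A.1(ii),
$$|\ell_c^+(t,\kappa)-\ell_*(\kappa-t)|\le2\int_0^{|\kappa-t|}\sigma\le Mg(\kappa-t).$$

Next put $H(\theta)=h_{ia}(t+\theta)-h_{ia}(t)$, so that $|H|\le\delta|\theta|$. Using $\sigma\le C\delta e^{-|\theta|/2}$, we get
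$$\int e^{H(\theta)}\nu_{c(i)}(t,t+\theta)\,d\theta=1+\int H\rho_*+O(\delta^2).$$
Taking logarithms gives, uniformly in $t$,
$$\ln Z=\rho_**h+O(\delta^2)=P*w+O(\delta^2).$$
Also $|P*w-w|_\infty\le\lambda(1+\Lambda)\epsilon=\epsilon/2$. Since $\delta=O(\epsilon)$, for all small enough $\epsilon$ we have
$$|z(t)-\bar z(t)|_\infty\le\epsilon\quad\text{for all }t. \tag{A.4}$$
Consequently $|\dot w^+|_\infty\le|\dot{\bar z}-f(\bar z)|_\infty+\Lambda\epsilon\le(1+\Lambda)\epsilon$ almost everywhere. Clearly $w^+(0)=\bar z(0)$.

**Compactness and continuity.** The densities $\rho_c(t,\cdot)$ are uniformly bounded, and their logarithms are Lipschitz with constant $1+2M+\delta\le2$. So the functions $\ell_c^+$ are Lipschitz on each compact set, uniformly over $\mathcal K$. By the Arzelà–Ascoli theorem, the image of the map is relatively compact.

Suppose that $(w_n,\ell_n)\to(w,\ell)$ in $\mathcal K$. The $w_n$ obey a common linear growth bound, so $h_n\to h$ pointwise. For fixed $t$, the integrands that define $Z$ and normalize $\nu_c$ are bounded by a constant times $e^{-3|\kappa-t|/4}$. By dominated convergence, $\nu_c$, $Z$, $z$ and $\rho_c$ converge pointwise, and then so do $w^+$ and $\ell^+$. Equicontinuity makes the last convergence locally uniform. Hence the map is continuous.

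The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty closed convex subset of a Fréchet space has a fixed point if its image is relatively compact. Let $(w,\ell)$ be a fixed point of our map.

**The fixed point is an orbit.** Let $G_c(t,\cdot)$ be the distribution function of $\rho_c(t,\cdot)$. Against $x(t)$, the strategy $(a,\kappa)$ of agent $i$ earns
$$f(z(t))_{ia}+\sum_{c=(i,k)}\big(2G_{\bar c}(t,\kappa_c)-1\big).$$
The equation $w=w^+$ says that $\bar z(t)-w(t)=\int_0^tf(z)\,d\tau$. The equation $\ell=\ell^+$ gives
$$\partial_\kappa\ln\frac{\nu_c(t,\kappa)}{\nu_c(0,\kappa)}=2\int_0^t\rho_{\bar c}(\tau,\kappa)\,d\tau=\partial_\kappa\int_0^t\big(2G_{\bar c}(\tau,\kappa)-1\big)\,d\tau .$$
By (A.3), the logarithm of $dx_i(t)/dx_i(0)$ therefore equals the cumulative payoff plus a function of $t$ alone. This is (2.2), so $x(t)$ is a replicator orbit. Its marginal satisfies (A.4). □

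## B Proof of Lemma 3.3

The genericity arguments follow the pattern of Fort [7]. Generic uniqueness for two agents is the subject of [20].

For $b\in\times_iC(S_i)$ and $\alpha\in\mathbb R$, let $\mathcal O(b,\alpha)$ be the set of games all of whose equilibria $p$ satisfy $\langle b,p\rangle>\alpha$. It is open, because $\mathcal S$ is compact and the equilibrium condition is closed in $(A,p)$.

Fix a countable dense family of profiles $b$ and a countable base of each $S_i$. For each basic set $Q\subset S_i$, add to the family a profile $b_Q\ge0$ whose $i$-th component is positive exactly on $Q$ and whose other components vanish. A generic game $A$ lies on the boundary of no $\mathcal O(b,\alpha)$ with $b$ in this family and $\alpha$ rational. Fix such a game.

Write $A+\epsilon b$ for the game in which each agent $i$ receives an additional $\epsilon b_i(s_i)$ from one fixed neighbor. This adds $\epsilon b_i$ and a constant to $(Ax)_i$.

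**The equilibrium is unique.** Suppose that $q\ne q'$ are equilibria. Choose $b$ in the family and a rational $\alpha$ with $\langle b,q'\rangle<\alpha<\langle b,q\rangle$. Then $A\notin\mathcal O(b,\alpha)$.

For $\epsilon>0$, any equilibrium $p$ of $A+\epsilon b$ satisfies $\langle Ap+\epsilon b,q-p\rangle\le0$. By (2.1), $\langle Ap,q-p\rangle=-\langle Aq,p\rangle\ge0$. Hence $\langle b,p\rangle\ge\langle b,q\rangle>\alpha$. This puts $A$ on the boundary of $\mathcal O(b,\alpha)$, a contradiction.

**Every best response to $q$ lies in the support of $q$.** Otherwise some basic set $Q\subset S_i$ contains a best response and has $q_i(Q)=0$. Then $A\notin\mathcal O(b_Q,0)$.

An equilibrium $p$ of $A+\epsilon b_Q$ with $\langle b_Q,p\rangle=0$ would also be an equilibrium of $A$, and so would equal $q$. That is impossible, since the best response in $Q$ has become a profitable deviation from $q$. Thus $A+\epsilon b_Q\in\mathcal O(b_Q,0)$ for every $\epsilon>0$, again a contradiction.

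**The other strategies die out.** Let $x(0)$ be fully mixed, and write $x_i(t)=e^{tY_{i,t}}x_i(0)$. Here $Y_{i,t}=(A\hat x_t)_i-\hat u_{i,t}$, where $\hat x_t$ and $\hat u_{i,t}$ are the averages of $x$ and $u_i(x)$ over $[0,t]$.

The functions $Y_{i,t}$ are equicontinuous. If $\max Y_{i,t}\ge2\gamma>0$, then $Y_{i,t}\ge\gamma$ on a ball whose radius depends only on $\gamma$. By compactness and full support, all such balls have $x_i(0)$-mass at least some $c>0$. Then $ce^{\gamma t}\le1$, which bounds $t$. It follows that $\limsup_{t\to\infty}\max Y_{i,t}\le0$.

So any limit point $(\hat x,\hat u)$ of the averages satisfies $(A\hat x)_i\le\hat u_i$, and hence $u_i(\hat x)\le\hat u_i$. Both sides sum to zero over $i$, so equality holds and $\hat x$ is an equilibrium. By uniqueness $\hat x=q$, and therefore $Y_{i,t}\to(Aq)_i-u_i(q)$ uniformly.

This limit is continuous, and it is negative outside $W_i$. Thus the $x_i(t)$-mass of every compact set disjoint from $W_i$ tends to zero, and $\omega(x(0))\subset\mathcal R(q)$. □
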